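# User-level Differentially Private Stochastic Convex Optimization in a Stream: Optimal Rates with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory user-level differentially private stochastic convex optimization (DP-SCO) needs when the samples of different users are interleaved in a stream. Suppose $n$ users each submit one sample in each of $m\ge n$ rounds. For smooth losses in dimension $d$, the optimal excess risk of a one-pass $(\varepsilon,\delta)$-private algorithm with $S\ge d$ bits of memory is, up to logarithmic factors,
$$\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\,\varepsilon}+\sqrt{\frac{d}{\varepsilon Snm}} .$$
For constant $\varepsilon$, therefore, $\tilde O(d)$ bits attain the unrestricted optimal rate. We prove the same for non-smooth losses when $nm$ is polynomially large in $d$. Under pure privacy the answer changes: already for linear losses and constant $\varepsilon$, reaching the non-private rate takes $\tilde\Theta(d^2)$ bits. The lower bounds are unconditional and extend to multiple passes.

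## 1 Introduction

Stochastic convex optimization asks for an approximate solution of
$$\text{minimize } L_{\mathcal P}(\theta):=\mathbb E_{z\sim\mathcal P}[\ell(\theta;z)]\quad\text{subject to }\theta\in\Theta\subset\mathbb R^d$$
from samples of $\mathcal P$. Under user-level privacy, each of $n$ users contributes $m$ samples, and the output must hide any one user's entire contribution. The optimal excess risk is $1/\sqrt{nm}+\sqrt d/(n\sqrt m\varepsilon)$ up to logarithmic factors [LSA+21, BS23, AL23]. The second term is smaller by a factor $\sqrt m$ than what group privacy gives.

This saving depends on detecting users whose data are atypical. Asi and Liu [AL23], who attain the optimal rate in polynomial time with only $\tilde O(1/\varepsilon)$ users, compare the average gradients of all users at every step and discard the outliers. They ask whether the same rate can be reached as cheaply as under item-level privacy.

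Comparing users is harder when the data are not grouped by user. A service that collects one sample per user per day sees each contribution in $m$ widely separated pieces. SGD and its item-level private variants [FKT20] process such a stream with $\tilde O(d)$ bits, whereas one running gradient per user takes $nd$ numbers. We ask how much memory the $\sqrt m$ saving requires.

### 1.1 Contributions and Technical Overview

Write
$$\alpha(S):=\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\,\varepsilon}+\sqrt{\frac{d}{\varepsilon Snm}} .$$
We prove three results for $m\ge n\ge\tilde\Omega(1/\varepsilon)$, summarized in Table 1.

1. **A tight trade-off.** For smooth losses, the optimal one-pass risk with $S$ bits is $\tilde\Theta(\alpha(S))$. Beyond storing the model, the unrestricted rate thus takes $\tilde\Theta(\min\{d/\varepsilon,\varepsilon n\})$ bits. For example, at $\varepsilon=n^{-1/2}$, estimating the bias of a coin at the optimal rate takes $\tilde\Theta(\sqrt n)$ bits, against $O(\log nm)$ under item-level privacy.
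2. **Non-smooth losses.** If $\varepsilon nm\ge d^9$, one pass and $\tilde O(d)$ bits give risk $\tilde O(\alpha(d))$ for all convex Lipschitz losses. This is optimal for that memory, and optimal for any memory when $\varepsilon$ is constant.
3. **Quadratic memory for pure privacy.** For linear losses and $\delta=0$, the optimal risk is $\tilde\Theta(d/\sqrt{\varepsilon Snm})$ when $d\le S\le\min\{d^2,\varepsilon n\}$ and $m\ge n^2d$. At constant $\varepsilon$ and $n\ge\tilde\Omega(d^2)$, pure and approximate privacy both permit the non-private rate, but they need $\tilde\Theta(d^2)$ and $\tilde O(d)$ bits respectively.

| | Losses | Data access | Excess risk |
|---|---|---|---|
| [AL23] | Lipschitz | many passes, grouped by user | $\alpha(\infty)$ |
| [LLA24] | smooth | linear time, grouped by user | $\sqrt d/(\sqrt{nm}\,\varepsilon)$ |
| Theorems 4.1, 5.1 | smooth | one interleaved pass, $S$ bits | $\alpha(S)$, tight |
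| Theorems 4.2, 5.1 | Lipschitz | one interleaved pass, $d$ bits | $\alpha(d)$, tight |
| Theorems 5.3, 5.4 | linear, $\delta=0$ | one interleaved pass, $S$ bits | $d/\sqrt{\varepsilon Snm}$, tight |

*Table 1: Logarithmic factors are omitted. The parameter ranges are those stated above. In our rows, "smooth" means $\beta=O(G/R)$.*

Our main algorithm merges users into blocks and monitors a block through a small sketch of its deviation from a reference sample of blocks. A block that deviates too far is gradually switched off. Making the privacy noise as small as the sampling error takes $d/\varepsilon^2$ blocks, which is too many to monitor.

We therefore arrange the blocks in a binary tree, monitor a few random nodes on each level, and combine them into an *unbiased* estimate of the fully monitored sum. Most blocks are never inspected individually, and an atypical user may move the estimate much further than Gaussian noise would normally hide. However, this extra movement has mean zero, so its privacy cost is governed by its variance. This reduces the memory to $d/\varepsilon$.

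For non-smooth losses we estimate one affine minorant of the loss with this procedure. We then show that SGD on the remainder, after a small convexification and with random step sizes, is concentrated tightly enough that a polylogarithmic number of runs can be aggregated privately.

For the lower bounds, we shift the mean of all users and let a few random users cancel the shift. A private algorithm must ignore these few users, but an algorithm with little memory cannot notice them.

### 1.2 Related Work

User-level DP-SCO was introduced in [LSA+21] and developed in [BS23, GKK+23, AL23, Low26]. Faster algorithms appear in [LLA24, GKLM25], and [GRST22] studies continual mean estimation. These works do not give memory lower bounds.

Dinur et al. [DSWZ23] separate private from non-private space under cryptographic assumptions. The closest work is by Epasto, Lyu and Manurangsi [ELM26], who prove unconditional user-level space lower bounds for continual monitoring problems such as counting distinct elements. Our bounds concern a single output computed from i.i.d. data. To our knowledge they are the first memory lower bounds caused by privacy for mean estimation or SCO.

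Several ingredients are borrowed. We use tree aggregation [DNPR10, CSS11] of gradient differences as in [HLL+22, ZTC22]. According to [GKLM25], the authors of [LLA24] observed that [ZTC22] has a linear-time user-level analogue. Our telescoping estimator is a form of multilevel Monte Carlo [RG15], and switching blocks off resembles individual privacy filters [FZ21]. Subsampling followed by a test appears in [LQS12] and in work of Rubinstein et al. discussed in [AAS26].

Section 4.1 combines localization [FKT20], aggregation of SGD runs [LLA24], random step scaling [CMO23] and the semigroup method [BE85]. The lower bounds use the robustness of private algorithms [GH22], distributed data processing inequalities [BGM+16] and packing [HT10].

## 2 Preliminaries

The domain $\Theta$ is closed and convex with diameter $R$. Each $\ell(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$. The excess risk of $\hat\theta$ is $\mathbb EL_{\mathcal P}(\hat\theta)-\min_\Theta L_{\mathcal P}$ when all items are i.i.d. from $\mathcal P$.

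Throughout, $0<\varepsilon\le1$ and $\Lambda=\lceil C\log(2nmd/(\varepsilon\delta))\rceil$ for a large absolute constant $C$. For pure privacy, omit $\delta$ from $\Lambda$. The symbol $\lesssim$ hides absolute constants and $\tilde O$ hides powers of $\Lambda$. A probability is *negligible* if it is at most $(nmd)^{O(1)}e^{-\Omega(\Lambda)}$. For large $C$, negligible terms are absorbed by $\delta$ and by our risk bounds.

### 2.1 Streaming Model

The data arrive in $m$ rounds. In round $t$, every user $u$ submits one item $z_{u,t}$ tagged with $u$, in any order. An algorithm makes $P$ passes using $S$ bits and computes its output from its final memory state.

Our lower bounds charge only for memory carried between rounds and allow a free random string. Our algorithms have $P=1$ and are charged for all working memory, including stored random bits. They use oracles for values and subgradients of the current loss, and for projection $\Pi_\Theta$ and linear minimization over $\Theta$.

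### 2.2 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is user-level $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ only in the items of one user.

We use basic composition, and group privacy: for $k$ users the parameters become $(k\varepsilon,ke^{k\varepsilon}\delta)$.

**Lemma 2.2.** *Partition the users into blocks, and put each block in a set $K$ independently with probability $p\le1/2$. Consider a mechanism that reads only the blocks in $K$ and finally replaces its result by $\bot$ with probability $1/2$. Suppose that for every dataset, block $v$ and event $E\not\ni\bot$,*
$$\Pr[E\mid v\in K]\le e\Pr[E\mid v\notin K]+\delta'.$$
*Then the mechanism is $(4p,\delta')$-DP.*

*Proof.* Since $\Pr[\bot\mid v\notin K]\ge1/2$, the inequality holds for all events. Put $Q=\Pr[E\mid v\notin K]$, which does not depend on the data of $v$. Then $(1-p)Q\le\Pr[E]\le(1+2p)Q+\delta'$, and $(1+2p)/(1-p)\le e^{4p}$. ∎

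Suppose a process releases vectors $Y_k=X_k+\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussians. Assume $X$ is *predictable*: $X_k$ is a function of $Y_{<k}$ and of independent auxiliary randomness. If a second process uses the predictable sequence $X+V$, its density relative to the first at the outcome $Y$ is
$$\exp\Big(\frac{\langle\xi,V\rangle}{\sigma}-\frac{\|V\|^2}{2\sigma^2}\Big),\qquad \xi=\frac{Y-X}\sigma. \tag{1}$$
Under the first process, the exponential martingale bound gives, for any predictable $V$ and fixed $\rho$,
$$\Pr\big[\|V\|\le\rho,\ |\langle\xi,V\rangle|>\sqrt\Lambda\rho\big]\le2e^{-\Lambda/2}. \tag{2}$$

### 2.3 Concentration and Sketching

Vector martingale differences with $\|X_k\|\le b_k$ satisfy
$$\Big\|\sum_kX_k\Big\|\le\Big(\Lambda\sum_kb_k^2\Big)^{1/2} \tag{3}$$
except with probability $2e^{-\Lambda/2}$ [Pin94].

A *sketch matrix* has $\Lambda^2$ rows and independent uniform entries $\pm1/\Lambda$. It preserves the norm of any fixed vector within a factor 2, except with negligible probability [Ach03]. The linear sketch of [AMS99] gives the same guarantee from a seed of $\tilde O(1)$ bits.

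## 3 Adaptive Mean Estimation for Interleaved Samples

Before round $t$, an *analyst* chooses a query $q_t$ that maps items to the unit ball of $\mathbb R^d$. After the round it receives an estimate $a_t$ of $\sum_{k\le t}\mathbb E_{z\sim\mathcal P}\,q_k(z)$. The analyst sees nothing else and runs inside the mechanism, which finally returns the analyst's output or $\bot$.

By discarding data, assume $n$ and $m$ are powers of two. For a sequence $x=(x(1),\dots,x(m))$ in $\mathbb R^d$ and a dyadic interval $I\subset[m]$, put
$$x(I)=\sum_{t\in I}x(t),\qquad\|x\|_{\mathcal T}^2=\sum_I\|x(I)\|^2 .$$
Draw an independent sketch matrix $A_I$ for each dyadic $I$. The *$\tau$-damping* of a sequence $y$ is $c(t)=w(t)y(t)$, where
$$w(t)=\phi\Big(\tau^{-2}\sum_{I\subset[t-1]}\|A_Iy(I)\|^2\Big),\qquad\phi(a)=\min\{1,(2-a)_+\}.$$
The weight $w(t)$ is known from sketches before round $t$ starts.

Choose powers of two $p\in[\varepsilon/(2\Lambda^3),\varepsilon/\Lambda^3]$ and $s\in[\Lambda^2,pn]$ with $s=\tilde\Theta(\min\{S,\varepsilon n\})$. Partition the users into $2^J=s/p$ equal blocks. These are the leaves of a binary tree whose level $j$ has $2^j$ nodes. The children of a node $v$ are $v0$ and $v1$. Let $x_v(t)$ be the average of $q_t(z_{u,t})$ over the users below $v$. Set
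$$2^{j_0}=\max\{s,1/p\},\qquad\tau_j=\Lambda^2\sqrt{m2^j/n},\qquad\sigma=\Lambda^4\tau_J/s .$$

**Algorithm 1 (Multilevel monitoring).**

1. Sample three sets of nodes, using independent coins.
   - $K$ contains each leaf with probability $p$.
   - $M$ contains each node of level $j_0$ with probability $s/2^{j_0}$.
   - $M'$ contains each node of level $j\in[j_0,J)$ with probability $s/2^j$.

   Return $\bot$ if $|K|\notin[s/2,2s]$, or if $M$ or $M'$ has more than $2s$ nodes on some level.
2. Let $r=|K|^{-1}\sum_{v\in K}x_v$. For $v$ on level $j$, let $c_v$ be the $\tau_j$-damping of $x_v-r$. Round by round, compute
$$\hat x=r+\frac1s\sum_{v\in M}c_v+\frac1s\sum_{v\in M'}\Big(\frac{c_{v0}+c_{v1}}2-c_v\Big). \tag{4}$$
3. When a dyadic interval $I$ ends, form $Y_I=\hat x(I)+\mathcal N(0,\sigma^2I_d)$. Let $a_t$ be the sum of the $Y_I$ over the dyadic decomposition of $[t]$.
4. Using a second independent family of sketch matrices, compute $b_v=\sum_IA_I'x_v(I)$ for $v\in K$. Return the analyst's output if $\{b_v\}_{v\in K}$ has diameter at most $\tau_J$ and a fair coin shows heads. Otherwise return $\bot$.

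**Theorem 3.1.** *Let $m\ge n\ge\Lambda^6/\varepsilon$ and $S\ge d$. Run $\Lambda$ independent copies of Algorithm 1 in parallel, each with its own copy of the analyst, and return the first result other than $\bot$.*

*This mechanism is user-level $(\varepsilon,\delta)$-DP. Apart from the analysts, it uses $\tilde O(S)$ bits, $\tilde O(nm)$ query evaluations and $\tilde O(nmd)$ time. On i.i.d. data, except with negligible probability, the result is not $\bot$ and every copy satisfies*
$$\max_{t\le m}\Big\|a_t-\sum_{k\le t}\mathbb E_z\,q_k(z)\Big\|=\tilde O(m\,\alpha(S)).$$

We first prove privacy. The next lemma, proved in Appendix A, says that damping behaves like projection onto a ball.

**Lemma 3.2.** *Let $\tau\ge1$, and let $c,c'$ be the $\tau$-dampings of sequences $y,y'$ whose entries have norm at most 2. Suppose each $A_I$ preserves the norms of $y(I)$, $y'(I)$ and their difference within a factor 2. Then*
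$$\|c\|_{\mathcal T}\lesssim\Lambda\tau,\qquad\|c-c'\|_{\mathcal T}\lesssim\Lambda\|y-y'\|_{\mathcal T},$$
*and $c=y$ if $\|y\|_{\mathcal T}\le\tau/2$.*

The matrix $A_I$ affects nothing until $I$ has ended, and the $A'_I$ affect only the final test. Each matrix is therefore independent of the polynomially many vectors to which we apply it below. So all sketches are accurate except with negligible probability.

The rejection in Step 1 is data-independent and has negligible probability. We omit it in the privacy analysis, taking $r=0$ if $K$ is empty.

Let $\mathcal M(D,D^\circ)$ be Algorithm 1 modified so that $r$ and the $b_v$ are computed from $D^\circ$, while the other occurrences of $x_v$ use $D$. The actual algorithm is $\mathcal M(D,D)$.

**Proposition 3.3.** *For fixed $D^\circ$, the map $D\mapsto\mathcal M(D,D^\circ)$ is $(5p,\delta')$-DP with $\delta'$ negligible.*

*Proof.* Let $D,D'$ differ in a user whose ancestors on levels $j_0,\dots,J$ are $v_{j_0},\dots,v_J$. Fix $K$, the analyst's randomness, and all coins for $M,M'$ except those of these ancestors. It suffices to compare the joint laws of the sketch matrices and $Y=(Y_I)$, since the result is a post-processing of them.

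The terms of (4) that involve this user have the form $s^{-1}\sum_k\iota_kC_k$, with at most $\Lambda$ summands. For a term on level $j$, the coin $\iota_k$ has mean $\pi_k=s/2^j$. When the sketches are accurate, Lemma 3.2 gives $\|C_k\|_{\mathcal T}\le\rho_k=O(\Lambda\tau_j)$. Given the matrices and $Y$, the sequences $C_k$ do not depend on the coins.

The mean of these terms telescopes. If $\bar v_j$ is the sibling of $v_j$, then
$$\frac1s\sum_k\pi_kC_k=2^{-J}c_{v_J}+\sum_{j_0<j\le J}2^{-j}c_{\bar v_j}.$$
The siblings do not contain the user. Hence $\hat x=X+V$, where $X$ is the same predictable sequence for $D$ and $D'$, and
$$V=2^{-J}c_{v_J}+\frac1s\sum_k(\iota_k-\pi_k)C_k .$$
Since $(s/2^j)\tau_j^2=p\tau_J^2$ on every level,
$$\|2^{-J}c_{v_J}\|_{\mathcal T}\le\rho_*=O\Big(\frac{p\sigma}{\Lambda^3}\Big),\qquad\sum_k\frac{\rho_k}s\lesssim\frac\sigma{\Lambda^2},\qquad\sum_k\frac{\pi_k\rho_k^2}{s^2}\lesssim\frac{p\sigma^2}{\Lambda^5}. \tag{5}$$

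Identify each sequence with its vector of dyadic sums, and put $\xi=(Y-X)/\sigma$. Call an outcome *good* if, for both datasets, the sketches are accurate and
$$|\langle\xi,C_k\rangle|\le2\sqrt\Lambda\rho_k\ \text{ for all }k,\qquad|\langle\xi,2^{-J}c_{v_J}\rangle|\le2\sqrt\Lambda\rho_* .$$
Under either dataset and any values of the coins, $\xi$ is the true standard Gaussian noise plus $V/\sigma$. Accurate sketches give $\|V\|\le\sigma$. By (2), bad outcomes have negligible probability.

Fix a good outcome and let $U=\langle\xi,V\rangle/\sigma-\|V\|^2/(2\sigma^2)$. By (1), its density relative to the process that uses $X$ alone is $\mathbb E_\iota e^U$. The variables $\iota_k-\pi_k$ are independent and centered, with variances at most $\pi_k$. So (5) gives
$$|U|\le1,\qquad|\mathbb E_\iota U|\le p,\qquad\mathbb E_\iota U^2\le p.$$
As $|e^U-1-U|\le U^2$, the relative density lies in $[1-2p,1+2p]$ for both datasets. The ratio of the two densities is at most $e^{5p}$. ∎

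**Proposition 3.4.** *For fixed $D$, the map $D^\circ\mapsto\mathcal M(D,D^\circ)$ is $(4p,\delta')$-DP with $\delta'$ negligible.*

*Proof.* We verify the hypothesis of Lemma 2.2. Fix a leaf $v$ and the sets $K_0=K\setminus\{v\}$, $M$ and $M'$. Except with negligible probability, $|K_0|\ge s/2$ and $|M|+|M'|\le2s\Lambda$.

Compare the runs with reference sets $K_0\cup\{v\}$ and $K_0$ at the same matrices and the same $Y$, hence with the same queries. If the first passes the diameter test, so does the second.

In that case, accurate sketches give $\|x_v-x_{v'}\|_{\mathcal T}\le2\tau_J$ on $D^\circ$ for all $v'\in K_0$. The two references $r$ therefore differ by at most $4\tau_J/s$. By Lemma 3.2 and (4), the two sequences $\hat x$ differ by $O(\Lambda^2\tau_J/s)\le\sigma/\Lambda$.

By (1) and (2), on the outcomes where the first run passes, apart from a negligible set, its density is at most $e$ times that of the second. ∎

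*Proof of Theorem 3.1.* Passing through $\mathcal M(D',D)$ shows that one copy is $9p$-private with negligible additive error. Privacy follows by composition, since $9p\Lambda\le\varepsilon$.

For the resources, $\hat x(t)$ is a linear combination of the vectors $q_t(z_{u,t})$ whose coefficients are known before round $t$. It can therefore be accumulated in a single vector. We keep partial sums and matrices for the $O(\log m)$ open dyadic intervals, $O(\log m)$ of the $Y_I$, and $O(\log m)$ sketches for each of $O(s\Lambda)$ nodes. Each item updates only the sketches of its ancestors and of $r$. The final test takes time $\tilde O(s^2)\le\tilde O(nm)$.

For utility, let $\mu(t)=\mathbb E_zq_t(z)$. For data-independent weights $\omega\in\mathbb R^n$, (3) gives
$$\Big\|\sum_{t\in I}\sum_u\omega_u\big(q_t(z_{u,t})-\mu(t)\big)\Big\|\lesssim\|\omega\|\sqrt{\Lambda|I|}. \tag{6}$$
For $v$ on level $j\ge j_0$, the weights of $x_v-r$ sum to zero and have norm $O(\sqrt{2^j/n})$, because $2^j\ge1/p$. Thus $\|x_v-r\|_{\mathcal T}\lesssim\Lambda\sqrt{m2^j/n}$, which is below $\tau_j/2$, and nothing is damped. The diameter test passes for the same reason.

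The last sum in (4) now vanishes, leaving
$$\hat x=\Big(1-\frac{|M|}s\Big)r+\frac1s\sum_{v\in M}x_v .$$
A Chernoff bound gives $|1-|M|/s|\lesssim\sqrt{\Lambda/s}$. The weights of $\hat x$ therefore sum to one and have norm $\tilde O(1/\sqrt n+1/\sqrt{psn})$. The Gaussian part of $a_t$ has norm $\tilde O(\sigma\sqrt d)=\tilde O(\sqrt{dm/(psn)})$. Together with (6), this gives the stated error. Some copy tosses heads except with probability $2^{-\Lambda}$. ∎

**Remark 3.5 (Precision).** Round the queries towards zero to a grid of spacing $2^{-\Theta(\Lambda)}$. All noiseless quantities are then exact rationals with $O(\Lambda)$ bits. Rounding $Y_I$ is post-processing, and the rounded value can be sampled to negligible total variation error in small space.

## 4 Optimal Rates for User-Level DP-SCO in One Pass

For $\beta$-smooth losses the analyst runs the Frank–Wolfe method on gradient differences. Put $H=G+\beta R$.

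**Algorithm 2 (Smooth losses).** Start from $\theta_0=\theta_1\in\Theta$. For $t=1,\dots,m$:

1. Submit the query $q_t(z)=\big(t\nabla\ell(\theta_t;z)-(t-1)\nabla\ell(\theta_{t-1};z)\big)/H$ and receive $a_t$.
2. Choose $w_t\in\arg\min_{w\in\Theta}\langle a_t,w\rangle$ and set $\theta_{t+1}=\theta_t+(w_t-\theta_t)/t$.

Output $\hat\theta=\theta_t$ for a uniformly random $t\in(m/2,m]$ drawn in advance. If the mechanism returns $\bot$, output $\theta_0$.

Let $\operatorname{gap}(\theta)=\max_{w\in\Theta}\langle\nabla L_{\mathcal P}(\theta),\theta-w\rangle$. By convexity, this bounds the excess risk of $\theta$.

**Theorem 4.1 (Smooth case).** *Let $m\ge n\ge\Lambda^6/\varepsilon$ and $S\ge d$. Algorithm 2, run inside the mechanism of Theorem 3.1, is user-level $(\varepsilon,\delta)$-DP. It uses one pass, $\tilde O(S)$ bits and $\tilde O(nm)$ gradients, and*
$$\mathbb E\operatorname{gap}(\hat\theta)=\tilde O\big((G+\beta R)R\,\alpha(S)\big).$$

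*Proof.* Since $(t-1)\|\theta_t-\theta_{t-1}\|\le R$, the queries have norm at most 1. Their means telescope, so Theorem 3.1 gives $\|Ha_t/t-\nabla L_{\mathcal P}(\theta_t)\|=\tilde O(Hm\alpha(S))/t$. By smoothness and the choice of $w_t$,
$$L_{\mathcal P}(\theta_{t+1})\le L_{\mathcal P}(\theta_t)-\frac{\operatorname{gap}(\theta_t)}t+\frac U{t^2},\qquad U=\tilde O(HRm\,\alpha(S)). \tag{7}$$
Here $U$ absorbs $\beta R^2/2$ because $m\alpha(S)\ge1$.

Let $e_t\le\operatorname{gap}(\theta_t)$ be the excess loss of $\theta_t$. Then $te_{t+1}\le(t-1)e_t+U/t$, so $e_{t+1}\le U(1+\log t)/t$. Summing (7) over $t\in(m/2,m]$ bounds the average gap by $O(e_{m/2+1}+U/m)=\tilde O(U/m)$. ∎

### 4.1 Implication for non-smooth functions

**Theorem 4.2 (Non-smooth case).** *Let $m\ge n\ge\Lambda^7/\varepsilon$ and $\varepsilon nm\ge d^9$. For convex $G$-Lipschitz losses there is a user-level $(\varepsilon,\delta)$-DP algorithm that uses one pass, polynomial time and $\tilde O(d)$ bits, and has excess risk*
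$$\tilde O\Big(GR\Big(\frac1{\sqrt{\varepsilon nm}}+\frac{\sqrt d}{n\sqrt m\,\varepsilon}\Big)\Big).$$

The main step is a concentration lemma for SGD. Normalize $G=R=1$. Let each $b(\cdot;z)$ be convex, nonnegative and 2-Lipschitz on $\mathbb R^d$, and at most $5/2$ on $\Theta$. Fix $c\ge3$, $\eta\le1$ and a vector $g$ with $\|g\|\le1$. Put
$$h=b+\frac{b^2}{2c},\qquad F(\theta)=\langle g,\theta\rangle+\mathbb E_zh(\theta;z).$$
With $z_t\sim\mathcal P$ and $\lambda_t$ uniform on $[0,\eta]$, all independent, iterate
$$y_t=\arg\min_y\Big\{\lambda_th(y;z_t)+\tfrac12\|y-\theta_t\|^2\Big\},\qquad\theta_{t+1}=\Pi_\Theta\big(y_t-\tfrac\eta2g\big). \tag{8}$$

**Lemma 4.3.** *Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_T$, where $T\ge2$ and $\theta_1\in\Theta$ is fixed. Then for all $w\in\Theta$,*
$$F(\mathbb E\bar\theta)-F(w)\le\frac{\|\theta_1-w\|^2}{\eta T}+O(\eta),\qquad\mathbb E\|\bar\theta-\mathbb E\bar\theta\|^2\lesssim dc\eta\log T .$$

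The usual stability argument bounds this variance by $O(\eta^2T)$. The improvement arises because $h$ has curvature in exactly the direction in which a sample injects noise. We apply the lemma with $b$ equal to the loss minus an affine minorant that is nearly tight at the optimum, so that adding $b^2/(2c)$ costs little. Appendix B gives both proofs.

## 5 Memory Lower Bounds

**Theorem 5.1.** *Let $n\ge1/\varepsilon$ and $\delta\le\varepsilon/10$. Every user-level $(\varepsilon,\delta)$-DP algorithm with $P$ passes and $S$ bits has, for some distribution over linear losses on a ball, excess risk*
$$\Omega\Big(GR\min\Big\{\frac1{n\varepsilon},\sqrt{\frac d{\varepsilon PSnm}}\Big\}\Big).$$

For $m\ge n$ and $S\ge d$, the minimum is the second term. The other two terms of $\alpha(S)$ are known lower bounds without any memory restriction, up to logarithmic factors, when $\delta$ is polynomially small and they are below the trivial risk [LSA+21]. Thus Theorem 4.1 is tight for $\beta=O(G/R)$, and Theorem 4.2 is tight for $\tilde O(d)$ bits.

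Both lower bounds in this section use the same instance. By scaling, let $\Theta$ be the unit ball and $\ell(\theta;z)=-\langle\theta,z\rangle/\sqrt d$ for $z\in\{\pm1\}^d$. For uniformly random $v\in\{\pm1\}^d$, let $\mathcal P_v$ be the product distribution with mean $\gamma v$.

The excess risk of $\theta$ is at least $\frac\gamma2\|\theta-v/\sqrt d\|^2$. So if an algorithm has risk at most $\gamma/100$, the sign vector $\hat v$ of its output is wrong in at most $d/50$ coordinates on average.

Let $X_t$ be the data of round $t$. Let $\Pi$ consist of the free random string and the memory states at the ends of all rounds of all passes. This is the transcript of a protocol in which player $t$ holds $X_t$. Given the other rounds and all random bits, $\Pi$ is determined by the $P$ states that player $t$ writes. Hence, under each $\mathcal P_v$,
$$I(X_t;\Pi)\le PS. \tag{9}$$

**Lemma 5.2** ([Jay09]; see also [BGM+16]). *Suppose the players have independent inputs, each drawn from one of two distributions. Let $\Pi_0$ and $\Pi_1$ be the laws of the transcript when all players use the first and the second distribution respectively. Let $\Pi_{(t)}$ be its law when only player $t$ uses the second. Then the squared Hellinger distances satisfy*
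$$d_H^2(\Pi_0,\Pi_1)\lesssim\sum_td_H^2(\Pi_0,\Pi_{(t)}).$$

*Proof of Theorem 5.1.* Put $\kappa=1/(10n\varepsilon)$, let $\gamma\le\kappa/2$, and suppose the risk is at most $\gamma/100$.

Fix $v$ and a coordinate $i$. Draw independent $\iota_u\sim\mathrm{Ber}(\kappa)$, and shift the mean of coordinate $i$ in all items of user $u$ by
$$h_u=2\gamma v_i(\iota_u/\kappa-1).$$
The shifts have mean zero and variance at most $4\gamma^2/\kappa$.

*Privacy forces detection.* Let $v'$ be $v$ with coordinate $i$ flipped. Users with $\iota_u=0$ now have data from $\mathcal P_{v'}$. With probability at least $0.9$ there are at most $1/\varepsilon$ other users. By group privacy, the shifted data satisfy
$$\Pr[\hat v_i=v_i]\le0.1+e\Pr\nolimits_{\mathcal P_{v'}}[\hat v_i=v_i]+e\delta/\varepsilon .$$
Averaged over $v$ and $i$, this is below $0.43$, whereas on unshifted data the probability is at least $0.98$. If $\Pi_0$ and $\Pi_1$ are the unshifted and shifted laws of the transcript, then $\mathbb E_{v,i,h}\,d_H^2(\Pi_0,\Pi_1)\gtrsim1$.

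*Detection needs memory.* Shift only round $t$, and let $x\in\{\pm1\}^n$ be coordinate $i$ of that round. Each user has just one item in the round, so averaging over $h$ restores the unshifted law of the data. Therefore
$$\mathbb E_hd_H^2(\Pi_0,\Pi_{(t)})\le\mathbb E_h\mathrm{KL}(\Pi_{(t)}\|\Pi_0)=I(h;\Pi).$$

Consider any Markov chain $h_u\to x_u\to W$. If conditioning on $W$ moves the mean of $x_u$ by $a$, the posterior of $h_u$ has density $1+ah_u/(1-\gamma^2)$ relative to its prior. Its divergence from the prior is at most $2a^2\operatorname{Var}(h_u)$. The corresponding divergence for $x_u$ is at least $a^2/2$ by Pinsker's inequality. So $I(h_u;W)\le(16\gamma^2/\kappa)I(x_u;W)$.

The pairs $(h_u,x_u)$ are independent, and $h_{<u}$ can be generated from $x_{<u}$ with fresh randomness. The chain rule thus gives
$$I(h;\Pi)\le\sum_uI(h_u;\Pi,x_{<u})\le\frac{16\gamma^2}\kappa\sum_uI(x_u;\Pi,x_{<u})=\frac{16\gamma^2}\kappa I(x;\Pi).$$
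The $d$ coordinates are independent, so by (9) the average of $I(x;\Pi)$ over $i$ is at most $PS/d$.

Lemma 5.2 now yields $1\lesssim m\gamma^2PS/(\kappa d)$, that is, $\gamma^2\gtrsim d/(\varepsilon PSnm)$. This fails when $\gamma$ is a small constant times the minimum in the theorem. ∎

### 5.1 Pure differential privacy

Under pure privacy, even events of probability $e^{-\Theta(d)}$ are constrained. This lets us shift $\Theta(d/\varepsilon)$ users in all coordinates at once and gain another factor $d$ in memory.

**Theorem 5.3.** *Let $n\ge d/\varepsilon$, $m\ge n^2d$ and $S\ge d$. Every user-level $(\varepsilon,0)$-DP algorithm with $P$ passes and $S$ bits has, for some distribution over linear losses on a ball, excess risk*
$$\Omega\Big(\frac{GR\,d}{\sqrt{\varepsilon PSnm}}\Big).$$

**Theorem 5.4.** *Let $m\ge n\ge d\Lambda^6/\varepsilon$ and $S\ge d$. For linear losses there is a one-pass user-level $(\varepsilon,0)$-DP algorithm with $\tilde O(S)$ bits and excess risk*
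$$\tilde O\bigg(GR\bigg(\frac1{\sqrt{\varepsilon nm}}+\frac d{\sqrt{\varepsilon\min\{S,\varepsilon n\}\,nm}}\bigg)\bigg).$$

The two bounds match for $S\le\min\{d^2,\varepsilon n\}$. The proofs are in Appendix C.

## 6 Conclusion

When users are interleaved and numerous enough for privacy to be statistically free, reaching the non-private rate takes $\tilde\Theta(d/\varepsilon)$ bits under approximate privacy. Under pure privacy at constant $\varepsilon$ it takes $\tilde\Theta(d^2)$ bits, already for linear losses.

Several cases remain open. Our matching bounds assume $m\ge n$, and the pure lower bound assumes $m\ge n^2d$. For non-smooth losses we have settled only the case of $\tilde O(d)$ bits with $\varepsilon nm\ge d^9$. The pure upper bound covers only linear losses.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Let $y^t$ be $y$ with all entries after time $t$ set to zero, and let $N_t(y)^2=\sum_{I\subset[t]}\|y(I)\|^2$. At most $\Lambda$ dyadic intervals contain both $t$ and $t+1$. The intersection of each with $[t]$ is a disjoint union of at most $\Lambda$ dyadic intervals. By Cauchy–Schwarz,
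$$\|y^t\|_{\mathcal T}\lesssim\Lambda N_t(y)\le\Lambda\|y\|_{\mathcal T}. \tag{10}$$
For scalar weights $f$, with $f(m+1):=0$, summation by parts gives
$$fy=\sum_t\big(f(t)-f(t+1)\big)y^t . \tag{11}$$

If $w(t)>0$, accuracy of the sketches gives $N_{t-1}(y)\lesssim\tau$. A single entry contributes at most $2\sqrt\Lambda$ to the norm, so $\|y^t\|_{\mathcal T}\lesssim\Lambda\tau$. Since $w$ is nonincreasing and lies in $[0,1]$, (11) gives $\|c\|_{\mathcal T}\lesssim\Lambda\tau$. If $\|y\|_{\mathcal T}\le\tau/2$, the argument of $\phi$ never exceeds 1, so $c=y$.

For the remaining claim, let $\Delta=\|y-y'\|_{\mathcal T}$. By the first claim we may assume $\Delta\le\tau$. Write
$$c-c'=w'(y-y')+(w-w')y.$$
The first term has norm $O(\Lambda\Delta)$ by (10) and (11).

Let $t_*$ be the last time at which $w$ or $w'$ is positive. Both $N_{t_*-1}(y)$ and $N_{t_*-1}(y')$ are $O(\tau)$, so $\|y^t\|_{\mathcal T}\lesssim\Lambda\tau$ for all $t\le t_*$.

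Write $w=\phi(a)$ and $w'=\phi(a')$. The sequence $a-a'$ starts at zero. By Cauchy–Schwarz, its total variation on $[t_*]$ is at most
$$\tau^{-2}\sum_{I\subset[t_*-1]}\big|\|A_Iy(I)\|^2-\|A_Iy'(I)\|^2\big|\lesssim\Delta/\tau .$$
Next,
$$w-w'=(a-a')\int_0^1\phi'\big(\lambda a+(1-\lambda)a'\big)\,d\lambda .$$
Each sequence $\lambda a+(1-\lambda)a'$ is nondecreasing and $\phi'=-\mathbf 1_{(1,2)}$. The integral is therefore bounded by 1 in absolute value and has total variation at most 2.

Hence $w-w'$ has total variation $O(\Delta/\tau)$, including its drop to zero after $t_*$. By (11), $\|(w-w')y\|_{\mathcal T}\lesssim\Lambda\Delta$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

A proximal step does not increase $h(\cdot;z_t)$, so $b(y_t;z_t)\le c$. The subgradients of $h(\cdot;z_t)$ at $\theta_t$ and $y_t$ thus have norm at most 4, and $\|y_t-\theta_t\|\le4\lambda_t$.

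The proximal inequality gives
$$\|y_t-w\|^2\le\|\theta_t-w\|^2-2\lambda_t\big(h(\theta_t;z_t)-h(w;z_t)\big)+O(\eta^2).$$
Nonexpansiveness of the projection gives
$$\|\theta_{t+1}-w\|^2\le\|y_t-w\|^2-\eta\langle g,\theta_t-w\rangle+O(\eta^2).$$
Take expectations using $\mathbb E\lambda_t=\eta/2$, sum over $t$, and apply Jensen's inequality. This proves the first claim.

For the second, it suffices to show $\operatorname{Var}\langle e,\theta_k\rangle\lesssim c\eta\log T$ for every unit vector $e$ and $k\le T$.

Let $\Psi(y)=\Pi_\Theta(y-\eta g/2)$. We may assume that $b$ and $\Psi$ are smooth. Indeed, mollification at a small scale keeps $\Psi$ nonexpansive with values in $\Theta$. It also keeps $b$ convex, nonnegative, 2-Lipschitz and at most $c$ on $\Theta$. The iterates converge boundedly as the scale tends to zero.

Let $f_t(\theta)=\mathbb E[\langle e,\theta_k\rangle\mid\theta_t=\theta]$ and $\psi=f_{t+1}\circ\Psi$. Both are 1-Lipschitz, because all steps are nonexpansive.

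Fix $\theta_t=\theta$ and $z_t$. Let $y(\lambda)$ solve $y+\lambda\nabla h(y)=\theta$, and put $B=\nabla^2h(y)$. Since $B\succeq\nabla b\nabla b^\top/c$ and $\nabla h=(1+b/c)\nabla b$,
$$\nabla h\nabla h^\top\preceq4cB .$$
Implicit differentiation gives
$$u:=\nabla_\theta\,\psi(y(\lambda))=(I+\lambda B)^{-1}\nabla\psi(y),\qquad\frac{d}{d\lambda}\psi(y(\lambda))=-\langle u,\nabla h(y)\rangle .$$
Consequently,
$$D_t(\lambda):=\|\nabla\psi(y)\|^2-\|u\|^2\ge2\lambda\,u^\top Bu\ge\frac\lambda{2c}\Big(\frac d{d\lambda}\psi(y(\lambda))\Big)^2 .$$
The derivative is at most 4 in absolute value. Use this bound on $[0,\eta/T]$, and Cauchy–Schwarz with weight $\lambda$ on $[\eta/T,\eta]$. For every $\lambda\le\eta$ we obtain
$$\big(\psi(y(\lambda))-\psi(\theta)\big)^2\le\frac{32\eta^2}{T^2}+4c\eta\log T\cdot\mathbb E_{\lambda_t}D_t(\lambda_t). \tag{12}$$

On the other hand, $\nabla f_t(\theta)=\mathbb Eu$ and $\|\nabla\psi(y_t)\|\le\|\nabla f_{t+1}(\theta_{t+1})\|$. Therefore
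$$\mathbb ED_t\le\mathbb E\|\nabla f_{t+1}(\theta_{t+1})\|^2-\mathbb E\|\nabla f_t(\theta_t)\|^2,$$
and $\sum_{t<k}\mathbb ED_t\le1$.

The variance of $\langle e,\theta_k\rangle$ is the sum of the expected conditional variances of the martingale $f_t(\theta_t)$. By (12), this sum is at most $32\eta^2/T+4c\eta\log T$. ∎

### B.2 Proof of Theorem 4.2

Let $G=R=1$ and $\beta=d^2$. The Moreau envelope
$$\ell_\beta(\theta;z)=\min_y\Big\{\ell(y;z)+\frac\beta2\|y-\theta\|^2\Big\}$$
is convex, 1-Lipschitz and $\beta$-smooth, and satisfies $\ell-1/(2\beta)\le\ell_\beta\le\ell$.

Put $\alpha_0=\alpha(d)$. The hypotheses give $\alpha_0\lesssim\sqrt{d/(\varepsilon nm)}\le d^{-4}$. The algorithm has three stages. Each receives a third of the rounds and of the privacy budget, and may discard a constant fraction of the users.

**Stage 1.** Apply Theorem 4.1 to $\ell_\beta$ with $S=d$, obtaining $\theta^{(0)}$. Define
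$$b(\theta;z)=\ell(\theta;z)-\ell_\beta(\theta^{(0)};z)-\langle\nabla\ell_\beta(\theta^{(0)};z),\theta-\theta^{(0)}\rangle .$$
This function satisfies the hypotheses of Lemma 4.3. If $\theta^*$ minimizes $L_{\mathcal P}$, then
$$\mathbb E_zb(\theta^*;z)\le\frac1{2\beta}+\operatorname{gap}(\theta^{(0)}),$$
where the gap is that of the smoothed loss. The expectation of the right side is $\tilde O(d^{-2}+d^2\alpha_0)=\tilde O(d^{-2})$.

**Stage 2.** Apply Theorem 3.1 with the same query $\nabla\ell_\beta(\theta^{(0)};\cdot)$ in every round. Divide the last answer by the number of rounds and project onto the unit ball. This gives $g$ with
$$\mathbb E\big\|g-\mathbb E_z\nabla\ell_\beta(\theta^{(0)};z)\big\|=\tilde O(\alpha_0).$$
Since $0\le b^2\le3b$ on $\Theta$, every random $\theta\in\Theta$ satisfies
$$\mathbb E[L_{\mathcal P}(\theta)-L_{\mathcal P}(\theta^*)]\le\mathbb E[F(\theta)-F(\theta^*)]+\tilde O\Big(\alpha_0+\frac1{cd^2}\Big). \tag{13}$$

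**Stage 3.** Make $\Lambda$ independent attempts on disjoint sets of rounds. Return the first result other than $\bot$, or $\theta^{(0)}$ if there is none.

An attempt partitions the users into $s/p$ blocks, with $p$ as in Section 3 and $s=\Theta(\Lambda^2)$. It samples $K$ at rate $p$, and returns $\bot$ if $|K|\notin[s/2,2s]$. It then runs $\Lambda$ phases on fresh rounds, so each block has $T=\tilde\Theta(\varepsilon nm)$ items per phase. Set
$$c=3+\sqrt T/d^2,\qquad\eta_i=2^{-i}/\sqrt T,\qquad\rho_i^2=\Lambda^5dc\eta_i .$$
In phase $i$, each block $v\in K$ runs (8) from $\theta^{(i-1)}$ with parameter $\eta_i$ and obtains an average iterate $\bar\theta_v$. Put
$$\theta^{(i)}=\Pi_\Theta\Big(\frac1{|K|}\sum_{v\in K}\bar\theta_v+\mathcal N(0,\rho_i^2I_d)\Big).$$
The attempt returns $\theta^{(\Lambda)}$ if $\{\bar\theta_v\}_{v\in K}$ has diameter at most $\rho_i$ in every phase $i$ and a fair coin shows heads. Otherwise it returns $\bot$. It stores $\tilde O(1)$ vectors.

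*Privacy.* Fix the random step sizes of all blocks and compare runs at the same noisy outputs. Removing a block from $K$ preserves the diameter tests. If the tests pass, it changes the mean in phase $i$ by $O(\rho_i/s)$. Over all phases, this change has norm $O(\sqrt\Lambda/s)$ in units of the noise. By (1), (2) and Lemma 2.2, an attempt is $4p$-private with negligible additive error. Composition completes the argument.

*Utility.* Condition on the first two stages and on a valid $K$, and let an attempt run to the end regardless of its tests. Let $\mu_i$ be the common conditional mean of the $\bar\theta_v$ in phase $i$, given the earlier phases. Lemma 4.3 gives
$$\mathbb E\|\theta^{(i)}-\mu_i\|^2=\tilde O(d^2c\eta_i).$$
Apply the first claim of that lemma with $w=\theta^*$ in phase 1 and $w=\mu_{i-1}$ in phase $i>1$. Summing,
$$\mathbb E[F(\mu_\Lambda)-F(\theta^*)]=\tilde O\Big(\frac1{\sqrt T}+\frac{d^2c}T\Big)=\tilde O\Big(\frac1{\sqrt T}\Big).$$
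The function $F$ is 5-Lipschitz on $\Theta$ and $\eta_\Lambda\le2^{-\Lambda}$, so the same bound holds for $\theta^{(\Lambda)}$. By (13), its excess risk is $\tilde O(\alpha_0)$.

By Chebyshev's inequality, each $\bar\theta_v$ is farther than $\rho_i/2$ from $\mu_i$ with probability $O(\Lambda^{-4})$. There are $O(\Lambda^3)$ such events, so an attempt succeeds with probability at least $1/4$.

Given the first two stages, the attempts are i.i.d. Since excess loss is nonnegative, conditioning on success multiplies its expectation by at most 4. All attempts fail with negligible probability.

Finally, each proximal problem can be solved to inverse-polynomial accuracy by the subgradient method, in polynomial time and $\tilde O(d)$ bits. The errors only add along a run, because the exact steps are nonexpansive. They do not affect privacy, since queries can be clipped and the tests use the computed vectors. ∎

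## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.3

For $d<200$ the result follows from Theorem 5.1, so assume $d\ge200$. Use the instance of Section 5 with
$$\kappa=\frac d{512\,\varepsilon n},\qquad\gamma^2=\frac{c_0d^2}{\varepsilon PSnm},$$
where $c_0$ is a small constant. Suppose the risk is at most $\gamma/100$.

Independently of $v$, draw a uniform $v'\in\{\pm1\}^d$ and independent $\iota_u\sim\mathrm{Ber}(\kappa)$. Shift the mean of user $u$ by
$$h_u=\gamma(1-\iota_u/\kappa)v'.$$
The vector $h\in\mathbb R^{nd}$ satisfies $\mathbb Ehh^\top\preceq(\gamma^2/\kappa)I$. Condition on $\sum_u\iota_u\le4\kappa n$, an event of probability at least $3/4$. Then
$$\mathbb Ehh^\top\preceq\frac{2\gamma^2}\kappa I,\qquad\|h\|^2\le\frac{5dn\gamma^2}\kappa\lesssim\frac{c_0nd}m. \tag{14}$$
For small $c_0$ we have $\gamma\le1/4$ and $\|h\|\le1/4$, so all means are valid.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(v,h,\Pi)$ with unshifted and shifted data respectively.

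*The divergence is large.* Let $A$ be the event that $\hat v$ and $v$ differ in at most $d/8$ coordinates. By Markov's inequality, $\mathbb P(A)\ge1/2$.

Suppose instead that every user had mean $\gamma(v+v')$. On the coordinates where this mean is zero, $v$ is uniform and independent of the data. The number of errors on those coordinates then has law $\mathrm{Bin}(d,1/4)$. By Hoeffding's inequality, $A$ would have probability at most $e^{-d/32}$.

Under $\mathbb Q$, all but $4\kappa n$ users do have this mean. Group privacy gives $\mathbb Q(A)\le e^{d/128-d/32}$, and so
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac12\cdot\frac{3d}{128}-\log2\ge\frac d{128}. \tag{15}$$

*The divergence is small.* Fix $v$ and $h$, and take expectations over unshifted data. Write $y_{t,u,i}=((z_{u,t})_i-\gamma v_i)/(1-\gamma^2)$. The likelihood ratio of round $t$ is
$$W_t=\prod_{u,i}(1+h_{u,i}\,y_{t,u,i}).$$
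The inputs of different players remain independent given a transcript. Hence the likelihood ratio of $\Pi$ is $\prod_tL_t$, where $L_t=\mathbb E[W_t\mid\Pi]$, and the divergence equals $\sum_t\mathbb E[-\log L_t]$.

For all $L>0$,
$$-\log L\le1-L+(L-1)^2+4(-\log L)_+^4,$$
as one checks separately for $L\ge1/2$ and $L<1/2$. We bound the three terms in turn.

- We have $\mathbb E[1-L_t]=0$.
- Put $a_t=\mathbb E[y_t\mid\Pi]$, which does not depend on $h$. Orthogonality of monomials gives $\mathbb E(W_t-1-\langle h,y_t\rangle)^2\lesssim\|h\|^4$. Hence $\mathbb E(L_t-1)^2\lesssim\mathbb E\langle h,a_t\rangle^2+\|h\|^4$.
- The variable $\log W_t$ is a sum of independent terms of size $O(|h_{u,i}|)$, and its mean is $O(\|h\|^2)$. By Jensen's inequality, $\mathbb E(-\log L_t)_+^4\le\mathbb E(\log W_t)^4\lesssim\|h\|^4$.

Pinsker's inequality, independence of the coordinates and (9) give $\mathbb E\|a_t\|^2\lesssim I(X_t;\Pi)\le PS$. Averaging over $h$ and using (14),
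$$\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim\frac{m\gamma^2PS}\kappa+\frac{c_0^2n^2d^2}m\lesssim c_0d .$$
For small $c_0$ this contradicts (15). ∎

### C.2 Proof of Theorem 5.4

For linear losses, excess risk is at most $R$ times the error in the mean gradient. It therefore suffices to estimate the mean $\mu$ of items in the unit ball.

Take $p$ as in Section 3, and a power of two $s\in[d\Lambda^2,pn]$ with $s=\tilde\Theta(\min\{S,\varepsilon n\})$. Partition the users into $s/p$ equal blocks. We run $\Lambda$ stages, each on $m'=\Theta(m/\Lambda)$ fresh rounds, with $m'$ a power of two. A stage starts from a public estimate $\nu$ in the unit ball and an error bound $\rho$. Initially $\nu=0$ and $\rho=1$.

Let $y_v(t)$ be the average item of block $v$ in round $t$, minus $\nu$. Put
$$\tau=\Lambda^2\sqrt{m's/(pn)}+m'\rho\ \ge1 .$$
An attempt samples $K$ at rate $p$ and returns $\bot$ if $|K|>2s$. For every $v\in K$ and dyadic $I$, it estimates $\|y_v(I)\|$ with an independent sketch of [AMS99]. If every estimate is at most $2\tau$ and a fair coin shows heads, it returns
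$$\nu'=\nu+\frac1{sm'}\Big(\sum_{v\in K}y_v([m'])+\zeta\Big),$$
where $\zeta$ has independent Laplace coordinates of scale $4\tau\sqrt d$. Otherwise it returns $\bot$.

The stage runs $\Lambda$ attempts in parallel and projects the first successful result onto the unit ball. It keeps $\nu$ if all attempts fail. The memory is $\tilde O(d+s)$. For finite precision, round the items and $\nu$ to a grid and use discrete Laplace noise.

*Privacy.* Suppose block $v$ has $k$ dyadic intervals with $\|y_v(I)\|>4\tau$. It passes its tests with probability at most $e^{-k}$, independently of the other blocks.

None of these $k$ intervals is a single round. Splitting them recursively partitions $[m']$ into at most $k+1$ intervals whose sums have norm at most $4\tau$. Thus $\|y_v([m'])\|_1\le4\tau\sqrt d\,(k+1)$.

Adding $v$ to $K$ therefore multiplies the density of any output other than $\bot$ by at most $e^{-k}e^{k+1}=e$. By Lemma 2.2, an attempt is $(4p,0)$-DP. The $\Lambda^2$ attempts cost at most $\varepsilon$ in total.

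*Utility.* Suppose $\|\nu-\mu\|\le\rho$. Except with negligible probability, (3) gives $\|y_v(I)\|\le\tau$ for all $v$ and $I$, all tests pass, and some attempt succeeds. Also $|1-|K|/s|\lesssim\sqrt{\Lambda/s}$ and $\|\zeta\|\lesssim\tau d\Lambda$. Hence
$$\|\nu'-\mu\|\lesssim\rho\Big(\sqrt{\frac\Lambda s}+\frac{d\Lambda}s\Big)+\sqrt{\frac\Lambda{pnm'}}+\frac{d\Lambda^3}{\sqrt{psnm'}} .$$
Since $s\ge d\Lambda^2$, the coefficient of $\rho$ is at most $1/2$, including the implicit constant. We use this bound as the next value of $\rho$. After $\Lambda$ stages the error is $\tilde O(1/\sqrt{\varepsilon nm}+d/\sqrt{\varepsilon snm})$. ∎
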